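# Characteristic Sets and Fittest Covers for Unions of the Regular Pattern Languages over Any Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how long the words substituted for the variables of a regular pattern must be in order to give a characteristic set within the unions of at most $k$ regular pattern languages. Earlier answers need the alphabet size $\sigma$ to exceed $k$. We remove this restriction, and show that the required length is $2^{\Theta(k-\sigma)}$ as $k-\sigma$ grows, uniformly in $\sigma$ and independently of the lengths of the patterns. We also show that, over every alphabet, a cover of a sample by $k$ regular patterns is minimal with respect to inclusion once it has the fewest words up to a length $O(kn^2)$, where $n$ is the length of the longest example. Finally, we determine the required substitution length exactly for unbounded unions of regular patterns with bounded segment length. All results hold with and without erasing, and they answer both problems left open by Ng and Shinohara.

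*Key words:* Regular patterns, Unions of languages, Characteristic sets, Fittest covers, Critical factorization

## 1 Introduction

A learner that infers unions of pattern languages [2] from positive data has two natural ways to avoid over-generalization. It can look for a cover of the sample that is minimal with respect to inclusion (MINL). It can also look for a *fittest cover* (FC), which contains the fewest words up to a given length $\ell$. Ng and Shinohara [9] introduced the second problem and connected it to the first: every fittest cover is minimal, provided that all candidate unions have characteristic sets made of words of length at most $\ell$. To use their theorem one must know such a length. Finite elasticity [15] guarantees that characteristic sets exist, but does not say how long their words are.

Let $\sigma$ be the alphabet size and $k$ the number of patterns allowed in a union. For regular patterns, Sato *et al.* [11] showed that substitutions of length at most two suffice in the non-erasing case when $k\ge3$ and $\sigma\ge2k-1$. Uemura and Sato [14] obtained the same length in the erasing case when $\sigma\ge k+2$. Both results come with *compactness* [3], which makes inclusion a syntactic relation. This property fails over small alphabets. Over $\{a,b\}$, for instance, every word generated by "$aaxbb$" is generated by "$x_1abx_2$", although the first pattern is not an instance of the second.

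Without a condition on the alphabet, bounds were given in [9] for substring patterns, subsequence patterns and patterns with one variable occurrence. Tree patterns were treated later in [10]. Two classes were left open in [9]: the bounded unions of regular pattern languages with $k$ unrelated to $\sigma$, and the unbounded unions of regular pattern languages with bounded segment length, whose learnability is due to Shinohara and Arimura [12]. We settle both.

Our main result (Theorem 13) is that substitutions of length $2^{O(1+\max\{k-\sigma,0\})}$ always give a characteristic set, however long the patterns are. Exponential growth in $k-\sigma$ is unavoidable, so the bound linear in $k$ that holds for one variable occurrence [9, Theorem 23] does not extend to regular patterns. When $\sigma\ge k+3$, length four suffices. In the non-erasing case this nearly halves the alphabet size needed in [11] for a constant length.

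The closest combinatorial results concern a periodic word that is determined by $k$ forbidden factors. Chelnokov [5] showed that its period is at most exponential in $k$ and gave examples of Fibonacci growth; sharp binary bounds are in [4,7]. Our lower bounds adapt examples of this kind. Our upper bound needs a different argument, for two reasons. A regular pattern forbids different factors in different parts of a word, and these factors may reach arbitrarily far into the constants that surround a variable.

We then return to fittest covers. If the examples have length at most $n$, a product of matching automata gives a sufficient $\ell$ that is exponential in $k$. We show that $\ell=O(kn^2)$ suffices over every alphabet (Theorem 17), and that characteristic sets can need words of this order of length (Theorem 18). For unbounded unions with segments of length at most $l$, the least sufficient substitution length is exactly $\sigma^{l-1}+l$, or one less when erasing is allowed (Theorem 19).

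## 2 Preliminaries

Let $\Sigma$ be a finite alphabet with $\sigma=card(\Sigma)\ge2$. A *pattern* is a non-empty word of constants from $\Sigma$ and variables. It is *regular* if no variable occurs twice, and $\mathbf{RP}$ is the set of regular patterns.

We treat the erasing and non-erasing cases together. The *admissible* words are those of $\Sigma^*$ in the erasing case and those of $\Sigma^+$ in the non-erasing case. The language $L(p)$ consists of the words obtained by substituting admissible words for the variables of $p$, and $L(P)=\bigcup_{p\in P}L(p)$. Every statement holds in both cases unless we distinguish them.

For a set $S$ of words, $S^{\le\ell}$ is the set of its words of length at most $\ell$. If $S$ is finite, $\lceil S\rceil$ is the length of its longest word. The $t$-th letter of a word $W$ is $W[t]$. The integers $0,\dots,|W|$ are the *cuts* of $W$, and $W(i,j]=W[i+1]\cdots W[j]$ is the factor between cuts $i$ and $j$. The Fibonacci numbers are indexed so that $F_1=F_2=1$.

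### 2.1 Covers and characteristic sets

A finite set $T\subseteq L$ is a *characteristic set* for $L$ within a class $\mathcal L$ if every $L'\in\mathcal L$ that contains $T$ contains $L$.

**Definition 1** *Let $\mathcal P$ be a class of patterns and $S$ a finite non-empty set of words. A $k$-cover of $S$ is a set $P\subseteq\mathcal P$ of at most $k$ patterns with $S\subseteq L(P)$.*

*(1) $\mathcal{MINL}(\mathcal P,S,k)$ is the set of $k$-covers whose language is minimal with respect to inclusion.*

*(2) $\mathcal{FC}(\mathcal P,S,k,\ell)$ is the set of covers $P$ that minimize $card(L(P)^{\le\ell})$ among the $k$-covers in which every pattern generates a word of $S$.*

*(3) $\mathcal L^k_S$ is the class of unions of at most $k$ languages $L(p)$ with $p\in\mathcal P$ and $L(p)\cap S\neq\emptyset$.*

**Proposition 2 (Theorem 12 in [9])** *If every language in $\mathcal L_S^k$ has a characteristic set within $\mathcal L^k_S$ whose words have length at most $\ell$, then $\mathcal{FC}(\mathcal P,S,k,\ell)\subseteq\mathcal{MINL}(\mathcal P,S,k)$.*

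**Definition 3** *$S_t(P)$ is the set of words obtained from patterns of $P$ by substituting admissible words of length at most $t$. We write $\tau(k,\sigma)$ for the least $t$ such that*
$$S_t(P)\subseteq L(Q)\ \Rightarrow\ L(P)\subseteq L(Q)$$
*for all finite $P,Q\subseteq\mathbf{RP}$ with $card(Q)\le k$.*

The existence of such a $t$ is part of what we prove.

### 2.2 Periods of words

A non-empty word $y$ is *primitive* if it is not a power of a shorter word. In that case $y$ occurs in $yy$ only as a prefix and as a suffix. An integer $\delta\ge1$ is a *local period* of $s$ at the cut $\xi$ if $s[t]=s[t+\delta]$ whenever $1\le t\le\xi<t+\delta\le|s|$. We use two classical results.

**Theorem 4 (see [8])** *(1) (Fine and Wilf) A word with periods $\pi,\pi'$ and length at least $\pi+\pi'$ has period $\gcd(\pi,\pi')$.*

*(2) (Critical factorization) Every word $s$ with $|s|\ge2$ has a cut $0<\xi<|s|$ at which the least local period equals the least period of $s$.*

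Such a cut is called *critical*. The next observation is the one behind the string matching algorithm of Crochemore and Perrin [6].

**Lemma 5** *Let $\xi$ be a critical cut of $s$ and let $\xi\le d<d'\le|s|$. If $s(0,d]$ is a suffix of $s(0,d']$, then $s(d',|s|]$ is a prefix of $s(d,|s|]$.*

**Proof.** Let $\delta=d'-d$ and let $\pi$ be the least period of $s$. For $1\le t\le\xi$ we have $s[t]=s[t+\delta]=s[t+(\delta\bmod\pi)]$. No local period at $\xi$ is smaller than $\pi$, so $\pi$ divides $\delta$. Hence $\delta$ is a period of $s$. ∎

## 3 Words from which no factor can be deleted

A shortest word of $L(p)-L(Q)$ falls into $L(Q)$ whenever the image of a variable is shortened. In this section we study this situation without reference to patterns.

**Definition 6** *A* guard *on a word $W$ is a triple $g=(A,B,s)$, where $A\le B$ are cuts of $W$, $|s|\ge2$, and $s$ is not a factor of $W(A,B]$. Its* window *is the interval $[A,B]$. It* blocks *a pair of cuts $i<j$ of its window if $s=\alpha\beta$ for a suffix $\alpha$ of $W(A,i]$ and a prefix $\beta$ of $W(j,B]$.*

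*A finite set $G$ of guards* protects *an interval $I$ of cuts if every pair $i<j$ in $I$ is blocked by a guard of $G$.*

Since $s$ does not occur in the window, $\alpha$ and $\beta$ are non-empty, and
$$\alpha\text{ is not a suffix of }W(0,j].\tag{1}$$

A first bound depends on the lengths of the guards. It counts states as in the automaton of Aho and Corasick [1].

**Lemma 7** *If $G$ protects $I$, then $card(I)\le1+\sum_{(A,B,s)\in G}(|s|-1)$.*

**Proof.** For $i\in I$, consider the pairs $(g,d)$ such that $i$ is in the window of $g=(A,B,s)$, $1\le d<|s|$, and $s(0,d]$ is a suffix of $W(A,i]$. Let the state of $i$ be such a pair with the largest $d$, or $\bot$ if there is none.

Suppose that $i<j$ have the same state, and that the pair is blocked by a factorization $\alpha\beta$. Then the state is some $(g,d)$ with $d\ge|\alpha|$. The same $d$ letters precede $i$ and $j$, which contradicts (1). ∎

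The second bound does not depend on these lengths.

**Theorem 8** *If $G$ protects $I$ and every cut of $I$ lies in the windows of at most $\kappa$ guards of $G$, then $card(I)\le2^{50\kappa}$.*

**Proof.** Let $I=[i_0,i_1]$ and $n=card(I)$. We may assume $n\ge2$, so that $\kappa\ge1$. We will give each cut a type, show that few cuts share a type, and then count the types with weights.

Fix a critical cut $\xi$ for the word of each guard $g=(A,B,s)$. For $i$ in the window, let $d_g(i)$ be the largest $d\ge\xi$ such that $s(0,d]$ is a suffix of $W(A,i]$. When it exists, put
$$\rho_g(i)=s(d_g(i),|s|].$$
This word is not a prefix of $W(i,B]$, and in particular it is non-empty. Symmetrically, let $\lambda_g(j)=s(0,d]$ for the least $d\le\xi$, if any, such that $s(d,|s|]$ is a prefix of $W(j,B]$.

If $g$ blocks $i<j$ with $s=\alpha\beta$, then at least one of the following holds:

- (R) $\rho_g(i)$ is defined and is a prefix of $W(j,B]$;
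- (L) $\lambda_g(j)$ is defined and is a suffix of $W(A,i]$.

Indeed, Lemma 5 gives (R) when $|\alpha|\ge\xi$, and its mirror image gives (L) when $|\alpha|\le\xi$. Every statement below about $\rho$ has a mirror image for $\lambda$.

**Claim 9** *The word $W(i_0,i_1]$ contains at most $2\kappa n$ occurrences of non-empty cubes.*

*Proof of Claim.* Let $W(i,j]$ be the middle third of a cube, and let $g$ block $i<j$. Charge the cube to $(g,i,\mathrm R)$ if (R) holds, and to $(g,j,\mathrm L)$ otherwise. There are at most $2\kappa n$ such triples, so it suffices to show that none is charged twice.

By symmetry, suppose that cubes with thirds of lengths $\delta<\delta'$ are charged to $(g,i,\mathrm R)$. Let $V=W(i,|W|]$. The word $\rho_g(i)$ is a prefix of $W(i+\delta,B]$ and of $W(i+\delta',B]$, but not of $V$. Let $h$ be the length of its longest common prefix with $V$. Then
$$V[t]=V[t+\delta]=V[t+\delta']\qquad(1\le t\le h),$$
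while $V[h+1]\ne V[h+1+\delta]=V[h+1+\delta']$. As $V$ begins with a square of period $\delta'$, we have $h\ge\delta'$. Therefore
$$V[h+1+\delta]=V[h+1+\delta-\delta']=V[h+1-\delta']=V[h+1],$$
a contradiction. □

For $i\in I$ and $h\ge0$, let $f_h(i)$ count the cubes in $W(i_0,i_1]$ that end at $i$ and whose primitive root has length in $[2^h,2^{h+1})$. Let $f'_h(i)$ count those that begin at $i$. These numbers vanish for $h\ge H=\lfloor\log_2n\rfloor$.

By the theorem of Fine and Wilf, all the cubes counted by $f_h(i)$ have the same primitive root. So if $y$ is primitive, $2^h\le|y|<2^{h+1}$, and $y^E$ is the largest power of $y$ that is a suffix of $W(i_0,i]$, then
$$E\le2\quad\text{or}\quad\lfloor E/3\rfloor=f_h(i).\tag{2}$$

Discard the guards whose windows miss $I$. The other windows meet $I$ in intervals, with at most $\kappa$ through any cut. We can therefore divide the guards into $\kappa$ *tracks*, within each of which these intervals are disjoint.

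**Claim 10** *For each track, the cuts of $I$ can be labelled by $\bot$ and by pairs $(b,r)$, with $b\in\{0,1\}$ and $r$ a non-negative integer, so that:*

*(a) $i$ has label $\bot$ exactly when $\rho_g(i)$ is undefined for all $g$ in the track;*

*(b) if $i,i'$ have the same label and $\rho_g(i),\rho_g(i')$ are defined for a guard $g$ of the track, then $|\rho_g(i)|<2|\rho_g(i')|$;*

*(c) the average of $r$ over the cuts not labelled $\bot$ is at most $1$.*

*Proof of Claim.* Suppose $d_g(i)>\xi$. Then $d_g(i-1)$ is defined and is at least $d_g(i)-1$. If it were larger, Lemma 5 would show that $\rho_g(i-1)$ begins with $W[i]$. This would give $d_g(i)\ge d_g(i-1)+1>d_g(i)$. Hence $d_g(i-1)=d_g(i)-1$.

The cuts of $I$ at which $\rho_g$ is defined thus split into stretches of consecutive cuts, where a new stretch begins at $i_0$ and wherever $d_g=\xi$. Along a stretch, $|\rho_g|$ takes values $m,m-1,\dots$. Give a cut $i$ of this stretch the label $(b,r)$, where $b=1$ exactly when the stretch begins at $i_0$, and
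$$r=\lfloor\log_2(m/|\rho_g(i)|)\rfloor.$$
The guard and $b$ determine $m$, which gives (b). Since $r$ does not decrease along a stretch, its average there is at most
$$\frac1m\sum_{v=1}^m\lfloor\log_2(m/v)\rfloor=\frac1m\sum_{e\ge1}\lfloor m/2^e\rfloor\le1.$$
This gives (c). □

Each cut now has $2\kappa$ labels: one for $\rho$ and one for $\lambda$ in each track. Its *type* consists of these labels and the $2H$ numbers $f_h(i),f_h'(i)$ with $h<H$. Let $Y$ be the set of cuts of one type.

**Claim 11** *Let $j$ be in the window of $g=(A,B,s)$. At most $14$ distinct words $\rho_g(i)$ with $i\in Y$ are prefixes of $W(j,B]$.*

*Proof of Claim.* List these words by increasing length as $z_r=\rho_g(j_r)$, with $j_r\in Y$ and $1\le r\le t$. Assume $t\ge2$. Each $z_r$ is both a prefix and a suffix of $z_t$, and $|z_r|>|z_t|/2$ by Claim 10(b). So for $r<t$, the number $|z_t|-|z_r|$ is a period of $z_t$ smaller than $|z_t|/2$. By the theorem of Fine and Wilf, it is a multiple of the least period $\pi$ of $z_t$.

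Let $y$ be the prefix of $z_t$ of length $\pi$. It is primitive, every $z_r$ begins with $y$, and $z_t=y^{e_r}z_r$ with distinct integers $e_r\ge0$. Write $s=\alpha z_t$. Then $s(0,d_g(j_r)]=\alpha y^{e_r}$ is a suffix of $W(A,j_r]$.

Let $e^*$, $E_r$ and $E_r'$ be the exponents of the largest powers of $y$ that are suffixes of $\alpha$, $W(i_0,j_r]$ and $W(A,j_r]$, respectively. We have
$$e^*+e_r\le E'_r\le e^*+e_r+1.\tag{3}$$
The first inequality is clear. If the second failed, $\alpha$ would be a proper suffix of $y^{e^*+1}$, and $\alpha y^{e_r+1}$ would be a suffix of $W(A,j_r]$. This word is a prefix of $s$, contrary to the maximality of $d_g(j_r)$.

Let $2^h\le\pi<2^{h+1}$, and let $f$ be the common value of $f_h$ on $Y$. We count the indices $r$ in three cases.

(Case I) $e_r\le2$. There are at most three such indices.

(Case II) $e_r\ge3$ and $E_r=E_r'$. By (2) and (3), $3f-e^*-1\le e_r\le3f-e^*+2$. There are at most four such indices.

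(Case III) $e_r\ge3$ and $E_r\neq E'_r$. Put $A'=\max\{A,i_0\}$. The larger of the two powers extends to the left of $A'$, so $W(A',j_r]$ is a suffix of a power of $y$. Cuts preceded by $yy$ are at distance at least $\pi$ from one another, so at most one index in this case has $j_r-A'<\pi$.

For two of the remaining indices with $j_r<j_{r'}$, an occurrence of $y$ ends at $j_r$ inside $W(A',j_{r'}]$. By primitivity, $W(j_r,j_{r'}]$ is a non-empty power of $y$, and so $E_r<E_{r'}$. By (2), $E_r$ can take only six values. This case therefore has at most seven indices. □

The next step uses random selection, as in the usual proof of Tuza's inequality for pairs of sets [13].

**Claim 12** $card(Y)\le41^{2\kappa}$.

*Proof of Claim.* Fix a track. If its $\rho$-label on $Y$ is $\bot$, keep all of $Y$. Otherwise, select each distinct pair $(g,\rho_g(i))$, with $g$ in the track and $i\in Y$, independently with probability $1/15$. A cut $j\in Y$ lies in the window of exactly one guard $g=(A,B,s)$ of the track. Keep $j$ if $(g,\rho_g(j))$ is selected and no pair $(g,z)$ with $z$ a prefix of $W(j,B]$ is selected.

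The word $\rho_g(j)$ is not such a prefix. By Claim 11, $j$ is kept with probability at least $\frac1{15}(\frac{14}{15})^{14}>\frac1{41}$. No two kept cuts satisfy (R) for a guard of the track.

Perform this experiment and its mirror image independently for all tracks. Every pair of cuts satisfies (R) or (L) for some guard, so at most one cut is kept in all $2\kappa$ experiments. Taking expectations gives $41^{-2\kappa}card(Y)\le1$. □

Give the label $\bot$ weight $1/9$, and the label $(b,r)$ weight $\frac29\,2^{-r}$. Give a value $f$ of a cube count weight $\frac78\,8^{-f}$. The weight of a type is the product of the weights of its entries, so the weights of all types sum to $1$.

By Claims 9 and 10(c), the geometric mean over $i\in I$ of the weight of the type of $i$ is at least $9^{-2\kappa}(7/8)^{2H}8^{-4\kappa}$. By Claim 12, the arithmetic mean is at most $41^{2\kappa}/n$. Since $(8/7)^5<2$, we obtain
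$$n\le369^{2\kappa}\,8^{4\kappa}\,(8/7)^{2H}\le2^{30\kappa}n^{2/5}.$$
Hence $n\le2^{50\kappa}$. ∎

## 4 Characteristic sets for the bounded unions

We can now state the main result. We have not tried to optimize its constants.

**Theorem 13** *Let $\sigma\ge2$, $k\ge1$, $\Delta=k-\sigma$ and $\Delta^+=\max\{\Delta,0\}$. Then*

*(1) $\tau(k,\sigma)\le\min\{2^{50k},\,2^{400(\Delta^++5)}\}$;*

*(2) $\tau(k,\sigma)\le4$ if $\Delta\le-3$;*

*(3) $\tau(k,\sigma)\ge F_{\Delta+3}-1$ if $\Delta\ge0$.*

The three subsections below give the proof.

### 4.1 From patterns to guards

Let $p\in\mathbf{RP}$, let $Q\subseteq\mathbf{RP}$ have at most $k$ patterns, and suppose $L(p)\not\subseteq L(Q)$. Choose a substitution $\theta$ for which $p\theta$ is a shortest word of $L(p)-L(Q)$. To show that $S_t(\{p\})\not\subseteq L(Q)$, it suffices to bound the image of each variable by $t$.

Fix a variable, let $w$ be its image, and write $p\theta=uwv$ accordingly. Since $p$ is regular,
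$$uw'v\in L(Q)\quad\text{for every admissible }w'\text{ with }|w'|<|w|.\tag{4}$$
Let $W={\vdash}uwv{\dashv}$, where $\vdash$ and $\dashv$ are new letters. Put $N=|W|$ and $o=|u|+1$, so that $w=W(o,o+|w|]$.

For $q\in Q$, write ${\vdash}q{\dashv}=s_1X_1s_2\cdots X_{m-1}s_m$, where the *segments* $s_h$ are non-empty words without variables and the $X_h$ are non-empty words of variables. Let $\gamma_h=|X_h|$ in the non-erasing case and $\gamma_h=0$ in the erasing case. A *placement* of $q$ in a word is a sequence of occurrences of $s_1,\dots,s_m$, in this order, with at least $\gamma_h$ letters between $s_h$ and $s_{h+1}$. Then $z\in L(q)$ if and only if $q$ has a placement in ${\vdash}z{\dashv}$. In particular, $q$ has no placement in $W$.

We use the standard greedy matching. Let $A_1=0$. Let $E_h$ be the cut at which the leftmost occurrence of $s_h$ in $W(A_h,N]$ ends, and let $A_{h+1}=E_h+\gamma_h$. Once an occurrence is missing, these values are $\infty$. Define $B_m=N,B_{m-1},\dots,B_1$ symmetrically from the right, with $-\infty$ for missing values.

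By induction on $h$, any occurrences of $s_1,\dots,s_{h-1}$ in $W$ that respect the gaps allow $s_h$ to begin no earlier than $A_h$. Likewise, occurrences of the later segments allow $s_h$ to end no later than $B_h$.

**Lemma 14** *(1) If $A_h\le B_h$, then $s_h$ is not a factor of $W(A_h,B_h]$, and $E_h>B_h$.*

*(2) The triples $(A_h,B_h,s_h)$ with $A_h\le B_h$ and $|s_h|\ge2$ are guards with pairwise disjoint windows. We call them the guards of $q$.*

*(3) If $0<i<j<N$ and $q$ has a placement in $W(0,i]W(j,N]$, then a guard of $q$ blocks $i<j$.*

**Proof.** An occurrence of $s_h$ in $W(A_h,B_h]$, together with the greedy occurrences on its two sides, would be a placement in $W$. This gives (1). Part (2) follows because $A_{h'}\ge E_h$ for $h'>h$.

In (3), some segment $s_h$ must cross the junction, since otherwise restoring $W(i,j]$ gives a placement in $W$. The earlier segments lie in $W(0,i]$ and the later ones in $W(j,N]$. Hence $s_h$ is a suffix of $W(A_h,i]$ followed by a prefix of $W(j,B_h]$. ∎

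By (4) and Lemma 14, the guards of the patterns in $Q$ protect $[o+1,o+|w|]$, and each cut lies in at most $k$ windows. Theorem 8 gives
$$|w|\le2^{50k}.$$
If every pattern in $Q$ has at most $n$ constants, Lemma 7 also gives
$$|w|\le k(n+1)+1.\tag{5}$$

### 4.2 The effect of the alphabet

We now show that about $\sigma$ of the patterns are needed just to prevent the insertion of letters, and can be left out of the count in Theorem 8.

The segment $s_h$ of $q$ is *current* at a cut $i$ if $A_h\le i<E_h$. At most one segment of $q$ is current at any cut, and the word of a guard is current throughout its window. We say that $q$ *bans* a letter $c\in\Sigma$ at $i$ if its current segment is $s_h=\alpha c$, with $\alpha$ a suffix of $W(A_h,i]$.

For $o\le i<o+|w|$, call $q$ *idle* at $i$ if it has the same current segment at $i$ and $i+1$ and bans a letter at both. In that case $\alpha$ is a suffix of both $W(0,i]$ and $W(0,i+1]$. With $a=W[i+1]$, it follows that
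$$\text{the current segment is }a^rc\text{ with }c\ne a,\quad\text{and }W[i]=a\text{ if }r\ge1.\tag{6}$$
Here $c\neq a$ because the segment is still current at $i+1$.

Let $\nu_i$ be the number of patterns of $Q$ that are not idle at $i$. Define $\nu'_j$ in the same way from the right, using the cuts $j$ and $j-1$.

**Lemma 15** *Let $o\le i$, $j\le o+|w|$ and $j-i\ge5$. Put $\nu=\min\{\nu_i,\nu'_j\}$. Then $\nu/2-\Delta-1\le\sqrt{3\nu}$.*

**Proof.** Let $a=W[i+1]$, and consider the $2(\sigma-1)$ pairs $(i',c)$ with $i'\in\{i,i+1\}$ and $c\in\Sigma-\{a\}$. An idle pattern bans at most two of them. Any other pattern bans at most one: if it bans a letter at both cuts, then its first segment concerned has $E_h=i+1$, so the letter banned at $i$ is $a$. The number of pairs not banned is therefore at least
$$2(\sigma-1)-2(k-\nu_i)-\nu_i=\nu_i-2\Delta-2.$$

So for some $i'\in\{i,i+1\}$ there is a set $C\subseteq\Sigma-\{a\}$ of at least $\nu/2-\Delta-1$ letters that no pattern bans at $i'$. From the right we obtain in the same way $j'\in\{j-1,j\}$ and a set $C'$. Note that $j'-i'\ge3$. It suffices to prove $card(C\times C')\le3\nu$.

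Let $(c,c')\in C\times C'$. By (4), some $q\in Q$ has a placement in $W(0,i']\,cc'\,W(j',N]$. We show that one segment covers both inserted letters. Suppose not. If a segment $s_h$ covers $c$, then $s_h=\alpha c$ with $\alpha$ a suffix of $W(A_h,i']$. As $c$ is not banned, $s_h$ is not current at $i'$, so $E_h\le i'$. We may then move $s_1,\dots,s_h$ to their greedy occurrences inside $W(0,i']$. A segment that covers $c'$ is moved to the right in the same way. The resulting placement covers neither inserted letter. It gives a placement in $W$, a contradiction.

Thus $q$ has a guard $g$ whose window contains $i'$ and $j'$ and whose word is $\alpha cc'\beta$, where $\alpha$ precedes $i'$ and $\beta$ follows $j'$ within the window. Since $c\ne a$, (6) shows that $q$ is not idle at $i$. Symmetrically, it is not idle from the right at $j$. At most $\nu$ patterns can therefore occur as $q$, and $q$ determines $g$.

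Let $\xi$ be the critical cut of the word of $g$. There are three possibilities.

- If $|\alpha|\ge\xi$, then $\rho_g(i')$ is a prefix of $cc'\beta$ by Lemma 5. It is not the single letter $c$, which is not banned. So $cc'$ is the prefix of length two of $\rho_g(i')$.
- If $|\alpha|+2\le\xi$, then symmetrically $cc'$ is the suffix of length two of $\lambda_g(j')$.
- If $|\alpha|+1=\xi$, then $c$ and $c'$ are the letters adjacent to $\xi$.

Hence each of these patterns accounts for at most three pairs. ∎

**Proof of Theorem 13 (1) and (2).** We may assume $|w|\ge5$. If $\Delta\le-3$, Lemma 15 with $i=o$ and $j=o+|w|$ gives $(\nu/2+2)^2\le3\nu$, which has no real solution. This proves (2).

The bound $2^{50k}$ was proved above. For the other bound, $\sqrt{3\nu}\le\nu/4+3$ and Lemma 15 give
$$\min\{\nu_i,\nu'_j\}\le\kappa:=4\Delta^++16\qquad\text{whenever }j-i\ge5.$$
Let $m=\lfloor(|w|-3)/2\rfloor$. Each of the first $m$ cuts of $w$ is at distance at least five from each of the last $m$. So either $\nu_i\le\kappa$ at all of the first $m$ cuts, or $\nu'_j\le\kappa$ at all of the last $m$. By symmetry, assume the former. The interval $I=[o,o+m-1]$ is protected, by (4) and Lemma 14.

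Call $i$ a *change* if $W[i]\ne W[i+1]$. Let $I_1$ consist of the cuts of $I$ up to and including its last change, and let $I_2=I-I_1$. Either part may be empty.

Let $i\in I_1$, and let $i^+$ be the first change with $i^+\ge i$. Among the guards whose windows contain $i$, at most $\kappa$ belong to patterns that are not idle at $i$. Any other has a word $a^rc$ as in (6), with $r\ge1$. The factor $W(i,i^+]$ is a power of $a$, so this segment is still current at $i^+$. By (6), its pattern is not idle at the change $i^+$. Hence $i$ lies in at most $2\kappa$ windows, and Theorem 8 gives $card(I_1)\le2^{100\kappa}$.

All letters adjacent to cuts of $I_2$ are equal to one letter $a$. By (1), a guard with a word $a^rc$ blocks no pair in $I_2$. After these guards are discarded, each cut of $I_2$ lies in at most $\kappa$ windows. Hence $card(I_2)\le2^{50\kappa}$.

Altogether, $|w|\le2m+4\le2^{100\kappa+2}\le2^{400(\Delta^++5)}$. ∎

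### 4.3 The lower bound

Fix distinct letters $a,b\in\Sigma$. Let $\mu$ be the Fibonacci morphism $a\mapsto ab$, $b\mapsto a$. Put $\psi(z)=\mu(z)a$ and $u_r=\psi^r(\epsilon)$, where $\epsilon$ is the empty word.

**Lemma 16** *(1) $\psi$ is a bijection from $\{a,b\}^*$ onto the words over $\{a,b\}$ that begin and end with $a$ and avoid $bb$.*

*(2) $s$ is a factor (prefix, suffix) of $z$ if and only if $\psi(s)$ is a factor (prefix, suffix) of $\psi(z)$.*

*(3) $\psi^r(z)=\mu^r(z)u_r$, with $|\mu^r(a)|=F_{r+2}$, $|\mu^r(b)|=F_{r+1}$ and $|u_r|=F_{r+3}-2$.*

**Proof.** The occurrences of $a$ in $\psi(z)$ correspond to the cuts of $z$. Two successive ones are separated by $b$ if the corresponding letter of $z$ is $a$, and are adjacent if it is $b$. This gives (1) and (2). Part (3) follows by induction, using $u_{r+1}=\mu^r(a)u_r$. ∎

Write $\langle z\rangle=aza$ in the non-erasing case and $\langle z\rangle=z$ in the erasing case. For a set $X$ of non-empty words, let
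$$Q_X=\{x_1sx_2\mid s\in X\cup(\Sigma-\{a,b\})\}.$$
Then $\langle z\rangle\notin L(Q_X)$ exactly when $z\in\{a,b\}^*$ and $z$ has no factor in $X$.

**Proof of Theorem 13 (3).** Let $X_0=\{b\}$ and $X_{r+1}=\{bb\}\cup\psi(X_r)$. By Lemma 16 and induction on $r$, the words over $\{a,b\}$ that avoid $X_r$ and have $u_r$ as a prefix and as a suffix are exactly
$$\psi^r(a^e)=y^eu_r\qquad(e\ge0),\quad\text{where }y=\mu^r(a).$$
Since $|u_r|<2|y|$, the word $u_r$ is a prefix of $yy$.

Take $r=\Delta+1$, $Q=Q_{X_r}$ and $p=\langle yya\,x\,u_r\rangle$. Then $card(Q)\le r+\sigma-1=k$, and $\langle y^4u_r\rangle\in L(p)-L(Q)$. If $\langle yya\,w\,u_r\rangle\notin L(Q)$, then $yyaw$ is a power of $y$. Hence $|w|\ge|y|-1=F_{\Delta+3}-1$. ∎

## 5 Fittest covers that are minimal languages

We now give lengths $\ell$ for the two classes left open in [9].

### 5.1 Bounded unions of regular patterns

**Theorem 17** *Let $\sigma\ge2$ and $k\ge1$, and let $S$ be a finite non-empty set of words with $n=\lceil S\rceil$. Put $t=\min\{k(n+1)+1,\ \tau(k,\sigma)\}$. For every $\ell\ge(n+1)(t+1)$,*
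$$\mathcal{FC}(\mathbf{RP},S,k,\ell)\subseteq\mathcal{MINL}(\mathbf{RP},S,k).$$

**Proof.** A pattern that generates a word of $S$ has at most $n$ constants. In the non-erasing case it has at most $n$ variables. In the erasing case we may merge adjacent variables, after which it has at most $n+1$.

Let $P$ be a set of at most $k$ such patterns. By (5) and Theorem 13, $S_t(P)$ is a characteristic set for $L(P)$ within $\mathcal L_S^k$. Its words have length at most $n+(n+1)t\le\ell$. Proposition 2 applies. ∎

Thus $\ell=O(kn^2)$ always suffices, and $\ell=O(n)$ suffices whenever $k-\sigma$ is bounded above. The next result shows that the order $kn^2$ cannot be lowered in the hypothesis of Proposition 2, even over two letters.

**Theorem 18** *Let $n\ge2$ and $24\log_2n\le\Delta=k-\sigma\le n$. For $\mathcal P=\mathbf{RP}$, there are a sample $S$ with $\lceil S\rceil=n$ and a language $L\in\mathcal L^k_S$ such that every characteristic set for $L$ within $\mathcal L^k_S$ contains a word of length at least $\Delta n^2/4000$.*

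**Proof.** Let $M=\lfloor\Delta/12\rfloor\ge2$, and let $r\ge0$ be the largest integer with $6MF_{r+3}\le n$. Then $r\le2\log_2n\le\Delta/12$. Since $F_{r+4}\le3F_{r+2}$, we also have $MF_{r+2}>n/18$.

Let $\#$ be an auxiliary symbol. Say that $y\in\{a,b\}^*$ *obeys* a set $Z$ if $\#y\#$ has no factor in $Z$. Put
$$Z_0=\{\#\#,\ \#a,\ \#ba\}\cup\{ba^iba^{i+2},\ ba^i\#\mid0\le i<M\}.$$
The word $b\cdot ba\cdot ba^2\cdots ba^M$ obeys $Z_0$. Any word that obeys $Z_0$ is a product of blocks $ba^e$. Its first exponent is $0$, its last is at least $M$, and an exponent $e<M$ is followed by one that is at most $e+1$. So all of $0,\dots,M$ occur as exponents, and the word has length at least $M^2/2$.

Extend $\psi$ to words with $\#$ at one or both ends by leaving these symbols in place. Let $Z_{i+1}=\psi(Z_i)\cup\{\#\#,\#b,b\#,bb\}$. By Lemma 16, the words that obey $Z_{i+1}$ are exactly the images under $\psi$ of those that obey $Z_i$.

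Let $X$ consist of $bbb$ and the words of $\psi(Z_r)$ with each $\#$ replaced by $bb$. Then $card(Q_X)\le2M+4r+\sigma+2\le k$. By Lemma 16(3), every $s\in X$ satisfies $|\langle s\rangle|\le(2M+4)F_{r+3}+6\le n$.

A word over $\{a,b\}$ that begins and ends with $bb$ and avoids $bbb$ has the form
$$bb\,\psi(y_1)\,bb\cdots bb\,\psi(y_h)\,bb,$$
and it has exactly $h+1$ occurrences of $bb$. By Lemma 16, it avoids $X$ if and only if every $y_i$ obeys $Z_r$. In that case $|\psi(y_i)|\ge F_{r+2}M^2/2$ for each $i$.

Let $d=\lfloor(n-4)/3\rfloor\ge n/4$ and $p=\langle bb\,x_1\,bb\cdots bb\,x_d\,bb\rangle$. Then $L(p)-L(Q_X)$ is non-empty, and each of its words has at least $d$ blocks $\psi(y_i)$. Its words therefore have length at least
$$\frac{dM^2F_{r+2}}2\ge\frac12\cdot\frac n4\cdot\frac\Delta{24}\cdot\frac n{18}>\frac{\Delta n^2}{4000}.$$

Finally, let $S$ consist of $a^n$ and one word of length at most $n$ from the language of each pattern in $Q_X\cup\{p\}$. Both $L(p)$ and $L(Q_X)$ belong to $\mathcal L_S^k$. A characteristic set for $L(p)$ must therefore contain a word outside $L(Q_X)$. ∎

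### 5.2 Unbounded unions with bounded segment length

For $l\ge1$, let $\mathbf{RP}_l$ be the set of regular patterns with no more than $l$ consecutive constants [12].

**Theorem 19** *The least $t\ge0$ such that $S_t(P)\subseteq L(Q)\Rightarrow L(P)\subseteq L(Q)$ for all finite $P,Q\subseteq\mathbf{RP}_l$ is $\sigma^{l-1}+l$ in the non-erasing case, and $\sigma^{l-1}+l-1$ in the erasing case.*

**Proof.** For the upper bound, take $u,w,v$ and $W$ as in Section 4.1. Call a cut of $w$ *inner* if at least $l$ letters of $\Sigma$ precede it in $W$ and at least one follows it.

Suppose that inner cuts $i<j$ are preceded by the same $l-1$ letters, and that deleting $W(i,j]$ from $w$ leaves an admissible word. By (4) and Lemma 14, a guard with word $\alpha\beta$ blocks $i<j$. By (1), $|\alpha|\ge l$. The last $l$ letters of $\alpha$ and the first letter of $\beta$ are then $l+1$ consecutive constants of a pattern in $Q$, which is impossible.

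Number the cuts of $w$ from $0$ to $|w|$. The cuts $l,\dots,|w|-1$ are inner, and a deletion between two of them leaves a non-empty word. Hence $|w|-l\le\sigma^{l-1}$.

In the erasing case, if $u\ne\epsilon$ we may use the cuts $l-1,\dots,|w|-1$, and if $v\neq\epsilon$ the cuts $l,\dots,|w|$. Either choice gives $|w|-l+1\le\sigma^{l-1}$. If $u=v=\epsilon$ and $w\ne\epsilon$, then $\epsilon\in L(Q)$ by (4). Some pattern of $Q$ then has no constants, so $L(Q)=\Sigma^*$, a contradiction.

For the lower bound, let $D$ be a de Bruijn word of length $\sigma^{l-1}+l-2$, in which every word of length $l-1$ occurs exactly once. For $l=1$ we have $D=\epsilon$. Let $z=aDa$. We show that every non-empty word $z'$ shorter than $z$ is generated by a pattern of $\mathbf{RP}_l$ that does not generate $z$.

If $|z'|\le l$, use the constant pattern $z'$. This settles $l=1$. If $|z'|>l$ and its prefix or suffix $s$ of length $l$ differs from that of $z$, use $sx$ or $xs$, respectively.

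Otherwise $z'=aD'a$, where $D'$ is shorter than $D$ and has the same first and last factors of length $l-1$. Number the words of length $l-1$ by their positions in $D$. The successive factors of length $l-1$ in $D'$ lead from number $1$ to number $\sigma^{l-1}$ in fewer steps than in $D$. So some factor $s$ of $D'$ of length $l$ raises the number by at least two. No factor of $z$ does this: those inside $D$ raise it by one, the first leads to the smallest number, and the last starts from the largest. Hence $x_1sx_2$ generates $z'$ but not $z$.

Let $Q$ be the finite set of patterns so obtained. The shortest non-empty words outside $L(Q)$ have length $|z|=\sigma^{l-1}+l$, and $z$ is one of them. The lower bound follows with $P=\{x\}$ in the non-erasing case and $P=\{ax\}$ in the erasing case. ∎

The length count in the proof of Theorem 17 now gives a bound that is independent of $k$.

**Corollary 20** *For every finite non-empty $S\subseteq\Sigma^*$, every $k\ge1$ and every $\ell\ge(\lceil S\rceil+1)(\sigma^{l-1}+l+1)$,*
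$$\mathcal{FC}(\mathbf{RP}_l,S,k,\ell)\subseteq\mathcal{MINL}(\mathbf{RP}_l,S,k).$$

## 6 Concluding remarks

Explicit characteristic sets for unions of regular pattern languages can be obtained without compactness. Over every alphabet with at least two letters, with or without erasing, we have shown the following.

(I) For unions of at most $k$ regular patterns, the required substitution length is bounded by an absolute constant when $k\le\sigma$, and grows as $2^{\Theta(k-\sigma)}$ beyond that point.

(II) Counting words up to length $O(k\lceil S\rceil^2)$ makes every fittest cover by $k$ regular patterns minimal with respect to inclusion.

(III) For unbounded unions with segments of length at most $l$, the required substitution length is exactly $\sigma^{l-1}+l$, or one less with erasing.

Two questions remain open.

(1) What is the exact exponential growth rate of $\tau(k,\sigma)$? Our lower bound on the base is the golden ratio, and our upper bound is much larger.

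(2) Can the inclusion in Theorem 17 hold for a length of smaller order? Theorem 18 rules out a proof through Proposition 2, but it does not exhibit a fittest cover that fails to be minimal.
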